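\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\alg}{\textnormal{\textsc{Alg}}}
\newcommand{\MD}{\mathrm{MD}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Online Learning with Imperfect Hints and Moving Comparators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online linear optimization with imperfect hints, each round begins with a vector that is usually correlated with the coming cost. If all but $B$ of $T$ hints have correlation $\alpha$, a theorem of Bhaskara, Cutkosky, Kumar and Purohit gives regret $O(\alpha^{-1}\sqrt{1+B}\log T)$ against a fixed point of a strongly convex unit ball. How much are such hints worth when the comparator can move?

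We show that against comparators of path length $P$, the minimax regret on the Euclidean ball of any dimension $d\ge2$ is, up to absolute constants,
\[
\min\Big\{\sqrt{T(1+P)},\ \ \frac{\log(2+\alpha^2T)}{\alpha}+\sqrt{\frac{(1+P)B}{\alpha}}+\Big(\frac{TP^2}{\alpha}\Big)^{1/3}\Big\}.
\]
The upper bound holds in every strongly convex Banach space, for a deterministic algorithm that knows none of $\alpha$, $B$ and $T$. It needs the hints to be good only on average over intervals. In particular, hints that are good only in expectation give the same rate as hints that are always good.
\end{abstract}

\section{Introduction}

Online linear optimization is a repeated game in which a learner picks a point $x_t$ of a convex set and then pays $\ip{c_t}{x_t}$ for a cost vector $c_t$. Its \emph{regret} is the amount by which its total payment exceeds that of a comparator. Over $T$ rounds the optimal regret against a fixed point is $\Theta(\sqrt T)$. In a changing environment a fixed point is a weak benchmark, and Zinkevich~\cite{Z03} proposed to compare with any sequence of points of total movement at most $P$. The optimal regret is then $\Theta(\sqrt{T(1+P)})$~\cite{ZLZ18}.

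A little advance information can lower the regret sharply. Extending work of Hazan and Megiddo~\cite{HM07}, Dekel et al.~\cite{DFHJ17} obtained logarithmic regret on strongly convex sets when every cost is preceded by an $\alpha$-correlated \emph{hint}. Bhaskara et al.~\cite{BCKP20a} allowed $B$ of the hints to be bad and proved the dimension-free bound $O(\alpha^{-1}\sqrt{1+B}\log T)$. For the Euclidean ball and known $\alpha$, they later improved it to $O(\sqrt{B\log T/\alpha}+\log T/\alpha)$~\cite[Theorem~1]{BCKP20b}. These results concern a fixed comparator. Bhaskara and Munagala~\cite{BM23} used hints against comparators that switch a bounded number of times. That model does not capture slow drift, where the comparator changes in every round.

Existing tools handle drift when all hints are good. For unit costs, the surrogate losses of~\cite{BCKP20a} are then strongly convex, and such losses admit regret $\tilde O(1+T^{1/3}P^{2/3})$ in Euclidean space~\cite{BW22,W26}. Bad hints spoil this approach. The surrogate limits their damage to about $B/r$ by shrinking every hint by a factor $r$, which also divides the curvature of every good round by $r$. Balancing $B/r$ against $(rTP^2/\alpha)^{1/3}$ leaves a term $(BTP^2/\alpha)^{1/4}$. For $B=T^{2/3}$ and $\alpha=P=1$ this is $T^{5/12}$, whereas we show that the right answer is $T^{1/3}$. A second weakness is that the bounds of~\cite{BCKP20a,BCKP20b} on the ball count bad hints one at a time. They give nothing better than $\sqrt T$ if a constant fraction of the hints fail at random.

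\paragraph{Formulation.}
In round $t$ the learner sees a hint $h_t$, plays $x_t$ in the unit ball, and receives $c_t$. As in~\cite{BCKP20a}, the hint is \emph{bad} at level $\alpha$ if $\ip{c_t}{h_t}<\alpha\|c_t\|_*^2$. The comparator is any sequence $u_1,\dots,u_T$ in the ball with $\sum_{t<T}\|u_{t+1}-u_t\|\le P$. The problem of~\cite{BCKP20a} is the case $P=0$.

\paragraph{Our results.}
For $0<\alpha\le1$ and $0\le P\le2T$, let
\begin{equation}\label{eq:rate}
\Psi=\min\Big\{\sqrt{T(1+P)},\ \ \frac{\log(2+\alpha^2T)}{\alpha}+\sqrt{\frac{(1+P)B}{\alpha}}+\Big(\frac{TP^2}{\alpha}\Big)^{1/3}\Big\}.
\end{equation}
We give an algorithm with regret $O(\Psi)$ in all the spaces covered by the main theorem of~\cite{BCKP20a} (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}). It is told $P$ but not $\alpha$, $B$ or $T$, and in Euclidean $\R^d$ it takes $O(d)$ time per round. A lower bound of $\Omega(\Psi)$ holds in the Euclidean plane for all values of the four parameters (Theorem~\ref{thm:lb}). Thus bad hints cost an additive $\sqrt{(1+P)B/\alpha}$, with no dependence on the horizon.

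Theorem~\ref{thm:main} is in fact stated for a smaller quantity than $B$, in which good hints cancel nearby bad ones. As a result, hints that are correlated with the costs only in conditional expectation give the rate~\eqref{eq:rate} with $B=0$ (Corollary~\ref{cor:stoch}). In~\cite{BCKP20a}, a guarantee under average correlation was obtained only for the unconstrained problem. For a fixed comparator we also give a bound that is optimal for every prescribed sequence of correlations in $[0,1/2]$ (Theorem~\ref{thm:static} and Lemma~\ref{lem:lb1}).

Finally, Section~\ref{sec:unknown} removes the knowledge of $P$. One algorithm has regret $O(\Psi)$ for $P=0$ and all $P\ge1$ at once. For $0<P<1$ its bound has an extra term of order $\sqrt{B/\alpha}\,\log\log T$.

\section{Preliminaries}

Let $\bB$ be a reflexive Banach space in which $\frac12\|\cdot\|^2$ is $\mu$-strongly convex with respect to $\|\cdot\|$. Restricting to a line shows that $\mu\le1$, and Hilbert spaces have $\mu=1$. Let $\bK$ be the unit ball. Costs satisfy $\|c_t\|_*\le1$, and hints and plays lie in $\bK$. We write
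\[
\reg_T(P)=\sup\Big\{\sum_{t=1}^T\ip{c_t}{x_t-u_t}\ :\ u_t\in\bK,\ \sum_{t<T}\|u_{t+1}-u_t\|\le P\Big\}.
\]
Put
\[
\rho_t=\ip{c_t}{h_t},\qquad v_t=\|c_t\|_*^2/\mu,\qquad C_t=\sum_{s\le t}\|c_s\|_*^2,\qquad V=C_T/\mu .
\]
For a set $I$ of rounds, $a_I$ denotes $\sum_{t\in I}a_t$, and $a_{1:t}$ denotes $a_1+\dots+a_t$. We write $(a)_+=\max\{a,0\}$. The notation $O_\mu$ hides constants that depend only on $\mu$.

We measure the quality of the hints by their \emph{deficit} at level $\alpha$ with tolerance $\lambda\ge0$,
\[
D_\alpha(\lambda)=\max\ \sum_j\Big(\alpha\sum_{t\in I_j}\|c_t\|_*^2-|\rho_{I_j}|-\lambda\Big).
\]
The maximum is over all families, possibly empty, of disjoint intervals $I_j\subseteq\{1,\dots,T\}$. An interval contributes only if its total correlation misses the target by more than $\lambda$. The deficit is nonincreasing in $\lambda$. If $\alpha\le1$ and at most $B$ hints are bad at level $\alpha$, then
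\begin{equation}\label{eq:deficit}
D_\alpha(\lambda)\ \le\ \bar D_\alpha:=\sum_{t=1}^T\big(\alpha\|c_t\|_*^2-\rho_t\big)_+\ \le\ 2B .
\end{equation}

\section{Constrained Learning against Moving Comparators}\label{sec:upper}

\begin{theorem}\label{thm:main}
For every $P\ge0$ there is a deterministic algorithm $\alg_P$, whose only inputs are $P$ and $\mu$, such that for all $T$, all $\alpha\in(0,1]$ and all $\lambda\ge1$,
\[
\reg_T(P)\le O(\mu^{-2})\left[(1+P)\lambda+\frac{D_\alpha(\lambda)}{\alpha\lambda}+\frac{\log(2+\alpha^2C_T)}{\alpha}+\Big(\frac{C_TP^2}{\alpha}\Big)^{1/3}\right].
\]
It also guarantees $\reg_T(P)\le O(\mu^{-1/2})\big[1+P+\sqrt{(1+P)C_T}\,\big]$.
\end{theorem}

Both $\alpha$ and $\lambda$ may be chosen in hindsight. Take $\lambda=1+\sqrt{B/(\alpha(1+P))}$, apply~\eqref{eq:deficit}, and note that $1+P=O(\Psi)$ for $P\le2T$. This gives the rate announced above.

\begin{corollary}\label{cor:rate}
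If $P\le2T$ and at most $B$ hints are bad at level $\alpha\in(0,1]$, then $\alg_P$ has $\reg_T(P)=O_\mu(\Psi)$.
\end{corollary}

\paragraph{Outline of the algorithm.}
Following~\cite{BCKP20a}, we play points $y-ah_t$ with $|a|\le(1-\|y\|^2)/2$. Following the unconstrained algorithm of Cutkosky~\cite{C19}, we learn the coefficient $a$. We keep the pair $(y,a)$ in a strongly convex lens, on which good hints force the cumulative cost vector to grow. Huang et al.~\cite{HLGS17} showed that such growth on a curved set has the effect of strong convexity, an idea applied to hints in~\cite{BCKP21}.

The inner procedure $\cA$ runs mirror descent on the lens in phases. It measures the growth in a phase by the total size of the projection steps, and uses it to justify a small step size around a new center in the next phase. If the iterate moves away from that center faster than noise would carry it, the phase is cut short and the step size is raised. This borrows from the restart rule of~\cite{BW19} and the reward doubling of~\cite{SM12}. A phase that is cut short earns a profit, and the main point of the analysis is that these profits pay for all the additional phases. The outer procedure $\alg_P$ tunes $\cA$ by doubling.

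Give $\bB\times\R$ the norm $\|(y,a)\|=(\|y\|^2+a^2)^{1/2}$. Half its square is again $\mu$-strongly convex. Define
\[
F(y,a)=\|y\|^2+(1+|a|)^2,\qquad \bL=\{w:F(w)\le2\},\qquad g_t=(c_t,-\rho_t).
\]
To \emph{play} $w_t=(y_t,a_t)\in\bL$ means to play $x_t=y_t-a_th_t$. With $U_t=(u_t,0)\in\bL$ we then have
\[
\ip{c_t}{x_t-u_t}=\ip{g_t}{w_t-U_t},\qquad \|g_t\|_*^2\le2\mu v_t\le2 .
\]
A dual vector $\nu$ is \emph{normal} at $w\in\bL$ if $\ip{\nu}{U-w}\le0$ for all $U\in\bL$.

\begin{lemma}\label{lem:lens}
Let $w=(y,a)\in\bL$. Then $\|w\|\le1$, and $y-ah\in\bK$ for every $h\in\bK$. If $\nu$ is normal at $w$, then $\ip{\nu}{w-U}\ge\frac\mu3\|\nu\|_*\|w-U\|^2$ for all $U\in\bL$.
\end{lemma}
\begin{proof}
Since $F(w)=\|w\|^2+2|a|+1$, we have $\|w\|\le1$ and $|a|\le(1-\|y\|^2)/2\le1-\|y\|$. This proves the first two claims. For $s\in(0,1)$ let $w_s=w+s(U-w)$ and $\varepsilon=\mu s(1-s)\|w-U\|^2$. Strong convexity gives $F(w_s)\le2-\varepsilon$, so $\sqrt{F(w_s)}\le\sqrt2-\varepsilon/3$. As $\sqrt F$ is $1$-Lipschitz, $\bL$ contains the ball of radius $\varepsilon/3$ about $w_s$. Hence $s\ip{\nu}{U-w}+\|\nu\|_*\varepsilon/3\le0$. Divide by $s$ and let $s\to0$.
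\end{proof}

For a center $z\in\bL$ and a weight $L>0$, let $\MD(z,L)$ be mirror descent with regularizer $\psi(w)=\frac L2\|w-z\|^2$. Its state is a pair $(w,\theta)$ with $\theta\in\partial\psi(w)$, initially $(z,0)$. In a round $t$ in which it is used, it plays the point of its current state $(w_t,\theta_t)$ and moves to $(w_t^+,\theta_t^+)$, where
\begin{equation}\label{eq:md}
w_t^+=\argmin_{w\in\bL}\big\{\psi(w)-\ip{\theta_t-g_t}{w}\big\},\qquad \theta_t-g_t=\theta_t^++\nu_t .
\end{equation}
Here $\theta_t^+\in\partial\psi(w_t^+)$ and $\nu_t$ is normal at $w_t^+$. The minimizer exists by reflexivity, and the decomposition is its optimality condition. In Euclidean space~\eqref{eq:md} is a projection onto the intersection of two balls, which takes $O(d)$ time. Algorithms~\ref{alg:outer} and~\ref{alg:inner} give the two procedures.

\begin{algorithm}[t]
\caption{Procedure $\alg_P$}\label{alg:outer}
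\begin{algorithmic}
\FOR{stage $j=0,1,2,\dots$}
\STATE Set $\lambda_j=2^j/\sqrt\mu$, $\ R_j=\lambda_j\max\{1,P\}$, $\ \Lambda_j=R_j/P$ \ (with $\Lambda_j=\infty$ if $P=0$)
\STATE Run a new copy of $\cA(\lambda_j,\Lambda_j)$ until a round ends with $Z>3R_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Procedure $\cA(\lambda,\Lambda)$, for $\mu^{-1/2}\le\lambda\le\Lambda\le\infty$}\label{alg:inner}
\begin{algorithmic}
\STATE Create the \emph{global} learner $\MD(0,\lambda)$. Set $n=\lambda^2$, $L=\lambda$, $z=0$, $Z=0$
\FOR{each phase}
\STATE If $L=\lambda$, resume the global learner; otherwise start a new \emph{local} learner $\MD(z,L)$
\STATE $I\gets\emptyset$
\REPEAT
\STATE Use this learner in the next round $t$; add $t$ to $I$; $\ Z\gets Z+v_t/L$
\UNTIL{$v_I\ge n$, or the learner is local and $\|\theta_t^+\|_*\ge7\sqrt n$}
\IF{$v_I\ge n$}
\STATE (The phase \emph{completes}.) $\ \Gamma\gets\sum_{t\in I}\|\nu_t\|_*$, $\ z\gets\Gamma^{-1}\sum_{t\in I}\|\nu_t\|_*w_t^+$ \ ($z\gets0$ if $\Gamma=0$)
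\STATE $n\gets\min\{4n,\Lambda^2\}$, $\ L\gets\max\{\lambda,\min\{8L,\mu\Gamma/4\}\}$
\ELSE
\STATE (The phase \emph{escapes}.) $\ Z\gets Z-12n/L$
\STATE $L'\gets\max\{\lambda,L/16\}$, $\ n\gets n\sqrt{L'/L}$, $\ L\gets L'$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We begin with the usual mirror descent inequality, keeping two negative terms that are normally discarded.

\begin{lemma}\label{lem:md}
Suppose $\MD(z,L)$ is used in a set $J$ of rounds, the last of which is $e$. Let $P_J$ be the path length of $(u_t)_{t\in J}$. Then $\|\theta_t^+\|_*\le\|\theta_t\|_*+\|g_t\|_*$ for $t\in J$, and
\begin{align*}
\sum_{t\in J}\ip{g_t}{w_t-U_t}\le\ &\frac{v_J}{L}+\ip{\theta_e^+}{U_e-z}-\frac{\|\theta_e^+\|_*^2}{2L}+P_J\max_{t\in J}\|\theta_t\|_*\\
&-\frac\mu3\sum_{t\in J}\|\nu_t\|_*\|w_t^+-U_t\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
Every $\theta\in\partial\psi(w)$ satisfies $\|\theta\|_*=L\|w-z\|$ and $\ip{\theta}{w-z}=2\psi(w)$. Since $z\in\bL$ and $\nu_t$ is normal at $w_t^+$,
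\[
\|\theta_t^+\|_*\|w_t^+-z\|=\ip{\theta_t^+}{w_t^+-z}\le\ip{\theta_t-g_t}{w_t^+-z}.
\]
This gives the first claim, which is trivial if $w_t^+=z$. Next, \eqref{eq:md} yields
\[
\ip{g_t}{w_t-U_t}=\ip{g_t}{w_t-w_t^+}+\ip{\theta_t-\theta_t^+}{w_t^+-z}+\ip{\theta_t^+-\theta_t}{U_t-z}-\ip{\nu_t}{w_t^+-U_t}.
\]
The second term on the right equals $2\psi(w_t)+\ip{\theta_t}{w_t^+-w_t}-2\psi(w_t^+)$. By strong convexity it is at most $\psi(w_t)-\psi(w_t^+)-\frac{\mu L}2\|w_t^+-w_t\|^2$. The first two terms together are therefore at most $v_t/L+\psi(w_t)-\psi(w_t^+)$, and these bounds sum to $v_J/L-\|\theta_e^+\|_*^2/(2L)$. Sum the third term by parts, and apply Lemma~\ref{lem:lens} to the fourth.
\end{proof}

Divide a run of $\cA$ into \emph{epochs} by cutting after each completed phase. All phases of an epoch before its last one are escapes. The final epoch may be unfinished, and we count only phases that contain a round. Throughout the run, $L\ge\lambda\ge1$ and $n\le\Lambda^2$. The next lemma shows that the counter $Z$ controls the regret.

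\begin{lemma}\label{lem:counter}
After any round, the regret of $\cA(\lambda,\Lambda)$ against a sequence of path length at most $P$ is at most $Z+\lambda(1+P)+45\Lambda P$. The last term is read as $0$ when $P=0$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:md} once to the global learner, over all its rounds, and once to each local learner. The terms $v_J/L$ add up to the increments of $Z$. The global learner has $z=0$ and $\|\theta\|_*\le\lambda$, so its other terms, apart from the final negative sum, total at most $\lambda(1+P)$. A local learner has $\|\theta_t\|_*<7\sqrt n\le7\Lambda$ at the start of each of its rounds. So the local terms $P_J\max_t\|\theta_t\|_*$ total at most $7\Lambda P$.

It remains to bound $\ip{\theta_e^+}{U_e-z}-\|\theta_e^+\|_*^2/(2L)$ for the local phases. Fix an epoch that contains one. It is not the first epoch, and its initial weight is at most $\mu\Gamma/4$, where $\Gamma$ belongs to the preceding completed phase $I$. Put $\bar U=\Gamma^{-1}\sum_{t\in I}\|\nu_t\|_*U_t$ and $\delta=\|z-\bar U\|$. By Jensen's inequality, the rounds of $I$ contribute at most $-\frac\mu3\Gamma\delta^2$ through the final sum of Lemma~\ref{lem:md}. For each local phase of the epoch,
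\[
\ip{\theta_e^+}{U_e-z}-\frac{\|\theta_e^+\|_*^2}{2L}\ \le\ L\delta^2-\frac{\|\theta_e^+\|_*^2}{4L}+\|\theta_e^+\|_*\|U_e-\bar U\| .
\]
We treat the three terms on the right in turn.

From one local phase of the epoch to the next, $L$ is divided by $16$ and $n$ by $4$. The first terms thus sum to at most $\frac{16}{15}\cdot\frac\mu4\Gamma\delta^2\le\frac\mu3\Gamma\delta^2$, which the contribution of $I$ cancels.

The second term is never positive. For an escape it is at most $-12n/L$, which is the corresponding decrement of $Z$.

For the third term, $\|\theta_e^+\|_*\le7\sqrt n+\|g_e\|_*$. If the phase has not completed, then $v_e<n$ and $\|g_e\|_*\le\sqrt{2n}$. At most one phase of the epoch completes, and for it $\|g_e\|_*\le\sqrt2\Lambda$. So the norms $\|\theta_e^+\|_*$ sum over the epoch to at most $2(7+\sqrt2)\Lambda+\sqrt2\Lambda\le19\Lambda$. Also, $\|U_e-\bar U\|$ is at most the path length over this epoch and the previous one. The third terms of all epochs therefore total at most $38\Lambda P$.
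\end{proof}

We always have $Z\le V/\lambda$. Good hints give a much better bound.

\begin{lemma}\label{lem:Z}
Let $\alpha\in(0,1]$, $\kappa=1/(\alpha\mu^2)$ and $\beta=242\kappa$. If $\lambda\ge\beta$, then after every round $t\le T$ of a run of $\cA(\lambda,\Lambda)$,
\[
Z\le2\lambda+\frac{16D_\alpha(\lambda)}{\alpha\mu\lambda}+\frac\beta2\left(1+\log_2\Big(1+\frac{4V}{\lambda^2}\Big)+\frac{16V}{\Lambda^2}\right).
\]
\end{lemma}
\begin{proof}
Call $\phi=n/L$ the \emph{price} of a phase. Suppose there are $N$ epochs so far. Let $\phi_i$ and $\hat\phi_i$ be the prices of the first and last phases of epoch $i$, and put $G=\sum_i(\hat\phi_i-\phi_i)$.

\emph{Step 1: escapes pay for the rise in price.}
An escaping phase of price $\phi$ changes $Z$ by at most $\phi-12\phi$ in total, and raises the price by an amount in $[0,3\phi]$. The last phase of an epoch has $v_I\le n+1/\mu$, so it adds at most $\hat\phi_i+\kappa$ to $Z$. Hence
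\begin{equation}\label{eq:step1}
Z\le\sum_{i=1}^N\hat\phi_i+\kappa N-3G .
\end{equation}

\emph{Step 2: good hints lower the price.}
Let $I$ be the last phase of epoch $i<N$, with parameters $n$ and $L$, first round $s$ and last round $e$. Put
\[
d_i=\big(\alpha\mu v_I-|\rho_I|-\lambda\big)_+,\qquad \gamma=\max\{\lambda,\mu\Gamma/4\}.
\]
The phases are disjoint intervals, so $\sum_id_i\le D_\alpha(\lambda)$. By~\eqref{eq:md}, $g_I=\theta_s-\theta_e^+-\nu_I$. The norm of $\theta_s-\theta_e^+$ is at most $2\lambda$ for the global learner, and at most $7\sqrt n+\sqrt2$ for a local one. Thus $|\rho_I|\le\|g_I\|_*\le\Gamma+7\sqrt n+2\lambda$, and
\[
\alpha\mu n\le\alpha\mu v_I\le\Gamma+3\lambda+7\sqrt n+d_i\le\frac{7\gamma}\mu+\frac{\alpha\mu n}2+\frac{49}{2\alpha\mu}+d_i .
\]
Since $\gamma\ge\beta\ge49/\alpha$, this gives $n\le15\kappa\gamma+2d_i/(\alpha\mu)$. The next weight is $\min\{8L,\gamma\}$, so
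\[
\phi_{i+1}\le\frac{4n}{\min\{8L,\gamma\}}\le\frac{\hat\phi_i}2+60\kappa+\frac{8d_i}{\alpha\mu\lambda}.
\]
Now $\phi_1=\lambda$ and $\sum_i\hat\phi_i=G+\sum_i\phi_i$. Summing the last display and rearranging gives $\sum_i\hat\phi_i\le2G+2\lambda+120\kappa N+16D_\alpha(\lambda)/(\alpha\mu\lambda)$. With~\eqref{eq:step1},
\begin{equation}\label{eq:step2}
Z\le2\lambda+\frac{16D_\alpha(\lambda)}{\alpha\mu\lambda}+\frac\beta2N-G .
\end{equation}

\emph{Step 3: counting epochs.}
We follow the quantity
\[
W=\min\Big\{n,\frac{n^2}{\beta L}\Big\}=\frac{n^2/L}{\max\{\phi,\beta\}}
\]
from phase to phase. It starts at $\lambda^2$, and $W\le n\le\max\{\lambda^2,4V\}$ at all times. An escape preserves $n^2/L$. If it raises the price from $\phi$ to $\phi'$, it therefore lowers $\log_2W$ by at most $2(\phi'-\phi)/\beta$. A completion with $4n\le\Lambda^2$ multiplies $n$ by $4$ and $L$ by at most $8$, so it raises $\log_2W$ by at least $1$. Any other completion does not decrease $n$, so it lowers $\log_2W$ by at most $3$. There are at most $4V/\Lambda^2$ of these, because each has $v_I>\Lambda^2/4$. Consequently
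\[
N-1-\frac{16V}{\Lambda^2}-\frac{2G}\beta\le\log_2\Big(1+\frac{4V}{\lambda^2}\Big).
\]
Substituting this bound on $N$ into~\eqref{eq:step2} cancels $G$ and proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In stage $j$, one round raises $Z$ by at most $1/(\mu\lambda_j)\le\lambda_j$, so $Z\le4R_j$ throughout. By Lemma~\ref{lem:counter} the regret of the stage is at most $4R_j+2R_j+45R_j$. The budgets double, so $\reg_T(P)\le102R_{j^*}$, where $j^*$ is the stage containing round $T$.

Let $H$ be the bracket in the first bound of the theorem. We claim that no stage with $R_j\ge b\mu^{-2}H$ ends by round $T$, if $b$ is a large absolute constant. Such a stage has $\lambda_j\ge\lambda$ and $R_j\ge\beta$, and
\[
\frac{\beta V}{\Lambda_j^2}=\frac{242\,C_TP^2}{\mu^3\alpha R_j^2}\le\frac{242H^3}{\mu^3R_j^2}\le H .
\]
If $\lambda_j\ge\beta$, then $4V/\lambda_j^2\le\alpha^2C_T$, and Lemma~\ref{lem:Z} gives $Z\le2R_j+O(\mu^{-2}H)\le3R_j$. If $\lambda_j<\beta$, then $R_j>\lambda_j$, so $P>1$ and $\Lambda_j=\lambda_j$. In this case $Z\le V/\lambda_j\le\beta V/\Lambda_j^2\le H\le R_j$. This proves the claim, and so $R_{j^*}\le\max\{R_0,2b\mu^{-2}H\}=O(\mu^{-2}H)$.

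For the second bound, $Z\le V/\lambda_j\le R_j$ as soon as $R_j^2\ge(1+P)V$. Hence $R_{j^*}\le\max\{R_0,2\sqrt{(1+P)V}\}$.
\end{proof}

\paragraph{Remark.}
The theorem also gives an optimistic bound. In a Hilbert space, $2\bar D_{1/2}$ equals $A=\sum_t(\|c_t-h_t\|^2-\|h_t\|^2)_+$. With $\alpha=1/2$ and $\lambda=1+\sqrt{A/(1+P)}$ we get, for $P\le2T$,
\[
\reg_T(P)=O\big(\log(2+T)+\sqrt{(1+P)A}+T^{1/3}P^{2/3}\big).
\]
The corresponding bound in~\cite{BCKP20a} is $O(\sqrt{1+A}\log T)$, for $P=0$.

\subsection{Hints that are good in expectation}

Suppose that the costs are Euclidean unit vectors fixed in advance, and that independently $h_t=c_t$ with probability $0.51$ and $h_t=-c_t$ otherwise. Almost half of these hints are bad. The next result shows that this affects the regret bound only by a constant factor. Let $\E_t$ denote expectation conditional on rounds $1,\dots,t-1$.

\begin{corollary}\label{cor:stoch}
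Let $\alpha\in(0,1]$ and $P\le T$. If $\E_t\rho_t\ge2\alpha\,\E_t\|c_t\|_*^2$ for all $t$, then $\alg_P$ satisfies
\[
\E\,\reg_T(P)=O_\mu\left(\frac{\log(2+\alpha^2T)}\alpha+\Big(\frac{TP^2}\alpha\Big)^{1/3}\right).
\]
\end{corollary}
\begin{proof}
Let $X_t=\alpha\|c_t\|_*^2-\rho_t$, so that $|X_t|\le2\|c_t\|_*$ and $\E_tX_t\le-\alpha\E_t\|c_t\|_*^2$. Set $Y_0=0$, let $Y_t$ be $Y_{t-1}+X_t$ clipped to $[0,\lambda]$, and let $o_t=(Y_{t-1}+X_t-\lambda)_+$ be the overflow. Since $X_t\le Y_t-Y_{t-1}+o_t$, every interval has $X_I-\lambda\le o_I$. Thus $D_\alpha(\lambda)\le o_{1:T}$.

Put $\eta=\alpha/4$ and $\chi(y)=e^{\eta y}-1-\eta y$. This function is convex with minimum $\chi(0)=0$. Using also $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\chi(Y_t)+\chi'(\lambda)o_t\le\chi(Y_{t-1}+X_t)\le\chi(Y_{t-1})+\eta(e^{\eta Y_{t-1}}-1)X_t+\eta^2e^{\eta Y_{t-1}}X_t^2 .
\]
Because $4\eta^2=\eta\alpha$, the last two terms have total conditional expectation at most $\eta\alpha$. Summing over $t$ gives $\E D_\alpha(\lambda)\le\alpha T/(e^{\alpha\lambda/4}-1)$.

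Now apply Theorem~\ref{thm:main}. If $P\ge1$, take $\lambda=(T/(\alpha P))^{1/3}$, for which $\E D_\alpha(\lambda)/(\alpha\lambda)\le4T/(\alpha\lambda^2)=4P\lambda$. If $P<1$, take $\lambda=\frac4\alpha\log(2+\alpha^2T)$, for which $\E D_\alpha(\lambda)/(\alpha\lambda)\le1/(\alpha^2\lambda)\le1/\alpha$.
\end{proof}

\subsection{Sharpening the bound for a fixed comparator}

For $P=0$ a simpler algorithm on the same lens has a better dependence on $\mu$, and it needs correlation only on prefixes. Let $M_t=\max_{s\le t}|\rho_{1:s}|$ and $M_0=0$.

\begin{theorem}\label{thm:static}
There is a deterministic algorithm, with input $\mu$ only, such that for all $T$ and all $\lambda\ge\mu^{-1/2}$,
\[
\reg_T(0)\le2\lambda+\frac3\mu\sum_{t=1}^T\frac{\|c_t\|_*^2}{\max\{\lambda,M_{t-1}\}} .
\]
In particular, if $\alpha>0$, $Q\ge0$ and $\rho_{1:t}\ge\alpha(C_t-Q)$ for all $t\le T$, then
\[
\reg_T(0)\le8\sqrt{\frac{1+Q}\mu}+\frac6{\mu\alpha}\log\max\Big\{1,\frac{C_T}{1+Q}\Big\}.
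\]
\end{theorem}
\begin{proof}
The function $f=F/2-1$ is $\mu$-strongly convex. On $\bL$ it takes values in $[-1/2,0]$, and its subgradients have norm at most $\sqrt2$. Define
\[
\Phi(\theta,L)=\max_{w\in\bL}\{\ip\theta w-Lf(w)\},\qquad \theta_t=-g_{1:t},\qquad L_t=\max\Big\{L_{t-1},\frac{\|\theta_t\|_*}2\Big\}+\frac{v_t}{L_{t-1}},
\]
with $L_0=\mu^{-1/2}$. In round $t$, play the maximizer $w_t$ for $(\theta_{t-1},L_{t-1})$. Strong convexity gives
\[
\Phi(\theta_t,L_{t-1})\le\Phi(\theta_{t-1},L_{t-1})-\ip{g_t}{w_t}+v_t/L_{t-1}.
\]
Raising the weight to $\|\theta_t\|_*/2$ does not increase $\Phi$. Indeed, the maximizer for that weight cannot be interior to $\bL$, since $f$ would then have a subgradient of norm $2$ there. So $f$ vanishes at the maximizer, which has the same value for every weight. Adding $v_t/L_{t-1}$ to the weight increases $\Phi$ by at most half that amount. Let $\Delta_t=\sum_{s\le t}v_s/L_{s-1}$. As $\Phi(0,L_0)=L_0/2$ and $\Phi(\theta_T,L_T)\ge\ip{\theta_T}{(u,0)}$ for $u\in\bK$, telescoping gives $\reg_T(0)\le L_0/2+\frac32\Delta_T$.

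We have $L_t\ge L_0+\Delta_t$ and $v_t/L_{t-1}\le L_0$, so $\Delta_t\le L_{t-1}$. The initial rounds with $L_{t-1}<\lambda$ therefore contribute at most $\lambda$ to $\Delta_T$. In later rounds $L_{t-1}\ge\frac12\max\{\lambda,M_{t-1}\}$. This proves the first bound.

For the second, take $\lambda=\sqrt{(1+Q)/\mu}$. The rounds with $C_t\le2(1+Q)$ contribute at most $6\lambda$. Every other round has $C_{t-1}\ge1+Q$ and $M_{t-1}\ge\alpha C_t/2$, and contributes at most $\frac6{\mu\alpha}\log(C_t/C_{t-1})$.
\end{proof}

To compare with~\cite[Theorem~3.1]{BCKP20a}, let $r^2=1+\sum_t(-\rho_t)_+$. Let $C_{\rm bad}$ and $C_{\rm good}$ be the sums of $\|c_t\|_*^2$ over the bad and the good rounds. The choice $Q=C_{\rm bad}+(r^2-1)/\alpha$ is always valid, and it makes $C_T/(1+Q)\le1+C_{\rm good}$. So the product $\frac r{\mu\alpha}\log(1+C_{\rm good})$ in that theorem is replaced by the sum $\frac r{\sqrt{\mu\alpha}}+\frac1{\mu\alpha}\log(1+C_{\rm good})$.

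\section{Lower Bounds}

We now show that every term of~\eqref{eq:rate} is needed.

\begin{theorem}\label{thm:lb}
Let $\bB$ be Euclidean of dimension at least two. Let $T\ge1$ and $B\ge0$ be integers, $\alpha\in(0,1]$ and $P\in[0,2T]$. There is a distribution over sequences with at most $B$ bad hints at level $\alpha$ under which every algorithm, randomized or not, has $\E\,\reg_T(P)=\Omega(\Psi)$.
\end{theorem}

Halving the costs turns hints that are good at level $\alpha/2$ into hints that are good at level $\alpha$, and $\reg_T(P)$ is nondecreasing in $P$. So we assume that $\alpha\le1/2$ and $P\le T$. Below, $e_1,e_2$ are orthonormal and the $\epsilon_t$ are independent uniform signs. Khintchine's inequality~\cite{S76} states that $\E|\epsilon_{1:n}|\ge\sqrt{n/2}$. If $m\ge k$ signs are split into $k$ consecutive blocks $I_j$, each of length at least $\lfloor m/k\rfloor$, it follows that
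\begin{equation}\label{eq:blocks}
\E\sum_{j=1}^k|\epsilon_{I_j}|\ge\tfrac12\sqrt{mk}.
\end{equation}

\subsection{Hints point along the cumulative cost}

The first construction adds a drift to the orthogonal adversary of Abernethy et al.~\cite{ABRT08}.

\begin{lemma}\label{lem:lb1}
Given $\rho_1,\dots,\rho_T\in[0,1/2]$, there are random unit costs and hints with $\ip{c_t}{h_t}=\rho_t$, and a number $R\ge1/2$, such that every algorithm has
\[
\E\,\reg_T(0)\ge R\ge\frac38\sum_{t=1}^T\frac1{R+\rho_{1:t}} .
\]
If $\rho_t=\alpha$ for all $t$, then $R\ge\frac3{8\alpha}\log(1+\alpha\sqrt T)$.
\end{lemma}
\begin{proof}
Let $h_1=e_1$ and $h_t=c_{1:t-1}/\|c_{1:t-1}\|$ for $t>1$. Let $c_t=\rho_th_t+\epsilon_t\sqrt{1-\rho_t^2}\,h_t^\perp$, where $h_t^\perp$ is a unit vector orthogonal to $h_t$. The learner's expected cost in round $t$ is at least $-\rho_t$. The norms $\zeta_t=\|c_{1:t}\|$ are deterministic, with $\zeta_t^2=(\zeta_{t-1}+\rho_t)^2+1-\rho_t^2$. So the expected regret is at least $R=\zeta_T-\rho_{1:T}$. The recursion gives $\zeta_t-\zeta_{t-1}-\rho_t\ge3/(8\zeta_t)$. In particular $\zeta_t\le R+\rho_{1:t}$ and $R\ge\zeta_1-\rho_1\ge1/2$. Summing over $t$ proves the first claim.

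If $\rho_t=\alpha$, comparison with an integral gives $R\ge\frac3{8\alpha}\log(1+\frac{\alpha T}{2R})$. This suffices when $R\le\sqrt T/2$. Otherwise use $\sqrt T\ge\frac1\alpha\log(1+\alpha\sqrt T)$.
\end{proof}

With $\lambda=2R$ we have $R+\rho_{1:t}\le2\max\{\lambda,M_{t-1}\}$, so the first bound of Theorem~\ref{thm:static} is at most $20R$. That bound is thus within a factor $20$ of optimal for each such sequence of correlations, even among algorithms that know the sequence in advance.

\subsection{The comparator moves in small steps}

Next we take a constant hint with orthogonal noise, as in~\cite{BCKP20a,BCKP20b}, and let the comparator tilt toward the noise of each block.

\begin{lemma}\label{lem:lb2}
There is a distribution with no bad hints under which every algorithm has
\[
\E\,\reg_T(P)=\Omega\Big(\min\Big\{\sqrt{T(1+P)},\ \frac1\alpha+\Big(\frac{TP^2}\alpha\Big)^{1/3}\Big\}\Big).
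\]
\end{lemma}
\begin{proof}
Let $h_t=e_1$ and $c_t=\alpha e_1+\frac12\epsilon_te_2$. All hints are good, and the learner's expected cost is at least $-\alpha T$. Put
\[
y=\max\{P/2,(\alpha^2TP^2)^{1/3}\},\qquad k=1+\lfloor y\rfloor,\qquad r=\min\Big\{1,\frac1{8\alpha}\sqrt{\frac kT}\Big\}.
\]
Since $y<T$, we have $k\le T$. Split the rounds into $k$ blocks as in~\eqref{eq:blocks}. On block $I_j$ let $u_t=-\sqrt{1-r^2}\,e_1-r\,\mathrm{sign}(\epsilon_{I_j})e_2$.

The path length is at most $2r\lfloor y\rfloor$. This is at most $P$ if $y<1$ or $y=P/2$. In the remaining case $k\le2y$ and $y^{3/2}=\alpha P\sqrt T$, so it is at most $\sqrt2P/4$. By~\eqref{eq:blocks}, the expected regret is at least
\[
\frac r4\sqrt{Tk}-\alpha Tr^2\ge\frac r8\sqrt{Tk}=\min\Big\{\frac{\sqrt{Tk}}8,\frac k{64\alpha}\Big\}.
\]
The lemma follows from $k\ge\max\{1,y\}$.
\end{proof}

\subsection{Bad hints cancel good ones}

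As in~\cite[Theorem~4.2]{BCKP20a}, rare bad hints can make the costs have mean zero. Here each bad hint cancels about $1/\alpha$ good rounds, all of which carry noise of constant size.

\begin{lemma}\label{lem:lb3}
There is a distribution with at most $B$ bad hints under which every algorithm has $\E\,\reg_T(P)=\Omega\big(\sqrt{(1+P)\min\{T,B/\alpha\}}\big)$.
\end{lemma}
\begin{proof}
We may assume $B\ge1$. Let $m=\min\{T,\lfloor B/(2\alpha)\rfloor\}\ge\frac14\min\{T,B/\alpha\}$ and $k=1+\lfloor P/2\rfloor$. If $k>m$, then $1\le m\le P/2$, so $\sqrt{(1+P)m}\le P$, and Lemma~\ref{lem:lb2} already gives regret $\Omega(P)$. Assume therefore that $k\le m$.

Let $h_t=e_1$. With probability $\alpha/(1+\alpha)$ set $c_t=-e_1$, and otherwise set $c_t=\alpha e_1+\frac12\epsilon_te_2$. After round $m$, or once $B$ costs of the first kind have occurred, set all costs to $0$. Only rounds of the first kind have bad hints. Every cost has conditional mean zero, so the learner's expected cost is zero.

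By Markov's inequality, the budget $B$ is exhausted with probability at most $\alpha m/B\le1/2$. So the number $m'$ of rounds of the second kind has $\E m'\ge m/3$. Condition on the kinds of all rounds, which are independent of the signs. Split these $m'$ rounds into $\min\{k,m'\}$ blocks as in~\eqref{eq:blocks}, and let the comparator play the better of $\pm e_2$ on each, changing only between blocks. Its path length is at most $2(k-1)\le P$. Its expected gain is at least
\[
\tfrac14\E\sqrt{m'\min\{k,m'\}}\ge\tfrac14\sqrt{k/m}\;\E m'\ge\tfrac1{12}\sqrt{km}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $X=\sqrt{T(1+P)}$. It suffices to force regret $\Omega(\min\{X,a\})$ for the largest $a$ of the three summands in~\eqref{eq:rate}. Lemma~\ref{lem:lb3} covers the second summand and Lemma~\ref{lem:lb2} the third. The first is covered by Lemma~\ref{lem:lb1} if $\alpha^2T\ge1$, and by Lemma~\ref{lem:lb2} otherwise.
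\end{proof}

\section{Learning with an Unknown Path Length}\label{sec:unknown}

The usual way to adapt to $P$ is to aggregate over a grid of values~\cite{ZLZ18}. A generic aggregation rule costs $\sqrt T$, which would erase the benefit of the hints. However, the average of points that disagree lies inside the ball, and this leaves room to use the hint a second time.

\begin{lemma}\label{lem:combine}
Suppose that countably many algorithms play points $x_t^i\in\bK$. Let $\pi$ be a positive probability vector and $\ell_i=1+\log(1/\pi_i)$. There is a deterministic algorithm playing $x_t\in\bK$ such that for all $i$, $T$ and $\alpha\in(0,1]$,
\[
\sum_{t=1}^T\ip{c_t}{x_t-x_t^i}\le O_\mu\Big(\min\Big\{\ell_i\sqrt T,\ \ \ell_i\sqrt{\bar D_\alpha/\alpha}+\ell_i^2/\alpha\Big\}\Big).
\]
\end{lemma}
\begin{proof}
We use exponential weights tuned by variance, as in~\cite{CMS07}. Let $A_t^i=\sum_{s\le t}\ip{c_s}{x_s^i}$ and $S_0=0$. In round $t$, set $\tau_t=\sqrt{4/\mu+S_{t-1}}$ and
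\[
p_t(i)\propto\pi_ie^{-A_{t-1}^i/\tau_t},\qquad \bar x_t=\sum_ip_t(i)x_t^i,\qquad \sigma_t=1-\|\bar x_t\|^2,\qquad S_t=S_{t-1}+\sigma_tv_t .
\]
Strong convexity of the squared norm gives $\mu\sum_ip_t(i)\|x_t^i-\bar x_t\|^2\le\sigma_t$. Let $m_t(\tau)=-\tau\log\sum_i\pi_ie^{-A_t^i/\tau}$. Since $\tau_t\ge2$ and $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\ip{c_t}{\bar x_t}\le m_t(\tau_t)-m_{t-1}(\tau_t)+\sigma_tv_t/\tau_t .
\]
By the power mean inequality $m_t$ is nondecreasing in $\tau$, so the differences sum to at most $m_T(\tau_T)\le A_T^i+\tau_T\log(1/\pi_i)$. As $\tau_t^2\ge S_t$, the last terms sum to at most $2\sqrt{S_T}$.

Play $x_t=\bar x_t-\frac12a_t\sigma_th_t$ with $a_t\in[0,1]$. This point lies in $\bK$ because $\sigma_t/2\le1-\|\bar x_t\|$. Choose $a_t$ by adaptive gradient descent on the losses $a\mapsto b_ta$, where $b_t=-\sigma_t\rho_t/2$. On $[0,1]$ this method has regret at most $(2\sum_tb_t^2)^{1/2}$~\cite[Chapter~4]{O19}, which is at most $\sqrt{S_T}$. Comparing with $a=0$ and $a=1$ gives
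\[
\sum_{t=1}^T\ip{c_t}{x_t-x_t^i}\le3\ell_i\sqrt{4/\mu+S_T}-\tfrac12\Big(\sum_t\sigma_t\rho_t\Big)_+ .
\]
The first bound follows from $S_T\le T/\mu$. The second is immediate if $\alpha\mu S_T\le2\bar D_\alpha$. Otherwise $\sum_t\sigma_t\rho_t\ge\alpha\mu S_T-\bar D_\alpha\ge\alpha\mu S_T/2$, and the right side is at most $6\ell_i/\sqrt\mu+9\ell_i^2/(\alpha\mu)$.
\end{proof}

\begin{theorem}\label{thm:unknown}
There is a deterministic algorithm, with input $\mu$ only, that has the following guarantee for all $T$ and $\alpha\in(0,1]$. If at most $B$ hints are bad at level $\alpha$, then $\reg_T(P)=O_\mu(\Psi)$ for every $P\in\{0\}\cup[1,2T]$, and
\[
\reg_T(P)=O_\mu\big(\Psi+\sqrt{B/\alpha}\,\log\log(16T)\big)\qquad\text{for every }P\in(0,1).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:combine} to $\alg_0$, with weight $1/2$, and to $\alg_{2^j}$ for $j\in\mathbb Z$, with weights proportional to $(1+|j|)^{-2}$. Rounding $P$ up to a power of two changes the bounds of Theorem~\ref{thm:main} by a constant factor. It remains to bound the overhead from Lemma~\ref{lem:combine}, in which $\bar D_\alpha\le2B$.

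For $P=0$ we have $\ell_i=O(1)$, and the overhead is $O_\mu(\Psi)$. For $P\ge1$ we have $\ell_i=O(P^{1/3})$. Hence $\ell_i\sqrt T=O(\sqrt{TP})$ and $\ell_i\sqrt{B/\alpha}=O(\sqrt{PB/\alpha})$. If $\alpha^2T\ge1$, then $\ell_i^2/\alpha=O((TP^2/\alpha)^{1/3})$. If $\alpha^2T<1$, then $\ell_i\sqrt T=O((TP^2/\alpha)^{1/3})$. So the overhead is again $O_\mu(\Psi)$.

For $0<P<1$, comparison with $\alg_1$ gives regret $O_\mu(\sqrt T)$. This suffices if $\alpha^2T<1$, or if the first entry attains the minimum in~\eqref{eq:rate}. Otherwise replace $P$ by $\max\{P,1/(\alpha\sqrt T)\}$, which changes $\Psi$ by a constant factor. Then $\ell_i=O(\log\log(16\alpha^2T))$, and so $\ell_i^2=O(\log(2+\alpha^2T))$.
\end{proof}

Only $O(\log(2t))$ of these algorithms are distinct during the first $t$ rounds. Those with $P\ge t$ are all still in stage $0$, with $\Lambda_0=\lambda_0$. Those with $P\le1/(2\sqrt t)$ have not been affected by the cap $\Lambda_j^2\ge4t/\mu$, so they agree with $\alg_0$. In Euclidean space, round $t$ therefore takes $O(d\log(2t))$ time.

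\section{Conclusions}

We determined the minimax regret with imperfect hints on the Euclidean ball, up to absolute constants, as a joint function of the horizon, the correlation, the number of bad hints and the movement of the comparator. The upper bound extends to strongly convex Banach spaces and to hints that are good only on average. Two questions remain open. We do not know whether the factor $\mu^{-2}$ in Theorem~\ref{thm:main} can be lowered to the $\mu^{-1}$ of Theorem~\ref{thm:static}. We also do not know whether the iterated logarithm in Theorem~\ref{thm:unknown} is needed when $P\in(0,1)$ is unknown.

\end{document}
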